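\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\title{An elementary proof of weak convergence for the Bernstein-smoothed lower-tail Spearman's rho curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the functional central limit theorem of Lyu, Ouimet and Susam for the Bernstein-smoothed lower-tail Spearman's rho curve. Ranking and smoothing are treated as one perturbation of the sample. The scores that define the curve are convex, so their Taylor remainders are nonnegative and can be bounded by computing a mean. For sample size $n$ and degree $m$, this linearizes the underlying copula integral with $L^1$ error at most $6/m+11/n$. The multivariate central limit theorem and the Arzel\`a--Ascoli theorem then finish the proof, and no limit theorem for empirical processes is used. The degree condition $\sqrt n/m\to0$ is unchanged, while both regularity assumptions of the original theorem are removed: the result holds for every copula. The same argument validates the smoothed beta bootstrap for every copula.
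\end{abstract}

\section{Introduction}

Spearman's rho measures concordance by integrating a copula over the unit square. Integrating only over $[0,p]^2$, as proposed by Schmid and Schmidt \cite{SS07}, gives a curve $p\mapsto\rho(p)$ that describes dependence among jointly small values. Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be a random sample with continuous margins $F,G$ and copula $C$. Writing $F_n,G_n$ for the empirical margins, the empirical copula is
\[
C_n(u,v)=\frac1n\sum_{i=1}^n\ind\{F_n(X_i)\le u,\ G_n(Y_i)\le v\},\qquad (u,v)\in[0,1]^2.
\]

Lyu, Ouimet and Susam \cite{LOS} estimate the curve from the Bernstein polynomial of $C_n$ of degree $m$, a smoother due to Sancetta and Satchell \cite{SaS}. Their main result \cite[Theorem~2.3]{LOS} is a functional central limit theorem for $\sqrt n/m\to0$. It assumes that the partial derivatives of $C$ are continuous in the sense of Segers \cite{Seg}, and that the integrated Bernstein bias is $O(1/m)$. Their deduction is brief because it starts from the weak convergence of $\sqrt n(C_n-C)$ in the supremum norm \cite[Proposition~3.1]{Seg}. That result rests on the bivariate Donsker theorem, the Bahadur--Kiefer approximation of the quantile process, and a separate analysis near the boundary of the square. An equicontinuity argument, also found in \cite[Proposition~3.1]{SST}, then removes the smoothing from the stochastic term, and the bias term is handled by assumption.

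An older approach to rank statistics expands the scores and leaves the copula alone. It originates with Chernoff and Savage \cite{CS} and was developed for bivariate samples by Bhuchongkul \cite{Bhu} and by Ruymgaart, Shorack and van Zwet \cite{RSZ}. At one threshold and without smoothing, the present estimator is of this classical type. Van der Vaart and Wellner \cite{VW} and Radulovi\'c, Wegkamp and Zhao \cite{RWZ} obtained process versions for arbitrary copulas by empirical process methods. These need scores with equicontinuous derivatives, which excludes the scores $(p-x)_+(p-y)_+$ arising here. B\"ucher, Segers and Volgushev \cite{BSV} instead weaken the metric and ask that the derivatives of $C$ be continuous almost everywhere. These results do not address a Bernstein degree much smaller than $n$.

The contribution of this paper is a direct proof in the older style, in which one inequality controls the ranks, the kink of the score and the Bernstein bias together. The smoothed estimator replaces each uniform variable $U=F(X_i)$ by a nearby variable $U'$. The Taylor remainder of $x\mapsto(p-x)_+$ between $U$ and $U'$ is nonnegative, so its $L^1$ norm equals its mean. That mean is $O(1/m+1/n)$, because $U'$ is stochastically larger than $U$ and is nearly unbiased for it. Apart from the first two moments of the binomial and beta laws, the proof needs only the multivariate central limit theorem and the usual compactness criterion for continuous processes. It replaces the whole chain of results described above, and it needs neither assumption.

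Several ingredients are borrowed. The representation of $U'$ by order statistics is that of Baker \cite{Bak} and Segers, Sibuya and Tsukahara \cite{SST}. The projection of a double sum is Hoeffding's \cite{Hoe}, and the counting inequality \eqref{eq:nested} is standard. All three are proved below. The sign of the remainder is related to the nonnegativity of the integrated Bahadur--Kiefer process of Vervaat \cite{Ver}.

Section~\ref{sec:est} defines the estimator and states the linearization and the limit theorem. Section~\ref{sec:boot} treats the bootstrap, and Section~\ref{sec:sum} concludes. The proofs are in Appendix~\ref{app}.

\section{Estimation of the lower-tail curve}\label{sec:est}

For $p\in[0,1]$ and a bounded Borel function $h$ on $[0,1]^2$, put
\[
I_p(h)=\int_{[0,p]^2}h(u,v)\,\rd u\,\rd v,\qquad D(p)=\frac{p^3}{3}-\frac{p^4}{4}.
\]
The lower-tail Spearman's rho is $\rho(p)=\{I_p(C)-p^4/4\}/D(p)$ for $p\in(0,1]$. We fix $p_0\in(0,1)$ and work on $\mathcal P=[p_0,1]$, where $D\ge D(p_0)>0$.

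\subsection{The Bernstein-smoothed estimator}

The Bernstein operator of degree $m\ge1$ is $B_m(h)(u,v)=\EE\,h(S/m,\widetilde S/m)$, where $S\sim\mathrm{Bin}(m,u)$ and $\widetilde S\sim\mathrm{Bin}(m,v)$ are independent and $h$ is held fixed. The estimator of \cite{LOS} is
\[
\widehat\rho_{m,n}(p)=\frac{I_p(C_{m,n})-p^4/4}{D(p)},\qquad C_{m,n}=B_m(C_n).
\]

\subsection{Asymptotic properties}

A copula is nondecreasing and $1$-Lipschitz in each variable. Its partial derivatives $\dot C_1,\dot C_2$, set to zero where they do not exist, are therefore Borel functions with values in $[0,1]$. Let $\mathbb B_C$ be the continuous centered Gaussian process with covariance $C(u\wedge s,v\wedge t)-C(u,v)C(s,t)$, and let $\Gamma$ be the covariance function of
\[
\mathbb G_C(u,v)=\mathbb B_C(u,v)-\dot C_1(u,v)\,\mathbb B_C(u,1)-\dot C_2(u,v)\,\mathbb B_C(1,v).
\]
Write $W_i=(U_i,V_i)=(F(X_i),G(Y_i))$, and let $W=(U,V)$ have the same law $C$. Define
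\begin{equation}\label{eq:psi}
\begin{split}
\psi_p(s,t)=\int_{[0,p]^2}\Big[&\ind\{s\le u,t\le v\}-C(u,v)\\
&-\dot C_1(u,v)(\ind\{s\le u\}-u)-\dot C_2(u,v)(\ind\{t\le v\}-v)\Big]\,\rd u\,\rd v.
\end{split}
\end{equation}
Then $|\psi_p|\le3$ and $\EE\psi_p(W)=0$. The indicators $\ind\{U\le u,V\le v\}$ have the same covariance as $\mathbb B_C$, so Fubini's theorem gives
\begin{equation}\label{eq:cov}
\EE\{\psi_p(W)\psi_q(W)\}
=\int_{[0,p]^2}\int_{[0,q]^2}\Gamma((u,v),(s,t))\,\rd s\,\rd t\,\rd u\,\rd v
=\Cov\{I_p(\mathbb G_C),I_q(\mathbb G_C)\}.
\end{equation}

\begin{proposition}[Linearization]\label{prop:lin}
For every copula $C$, all $m,n\ge1$ and all $p\in[0,1]$,
\[
\EE\left|I_p(C_{m,n})-I_p(C)-\frac1n\sum_{i=1}^n\psi_p(W_i)\right|\le\frac6m+\frac{11}n.
\]
\end{proposition}

The proposition identifies the finite-dimensional limits. A pointwise variance bound for $C_n$ supplies tightness and leads to the main result.

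\begin{theorem}[Weak convergence of the curve]\label{thm:main}
Let $C$ be any copula, and let $m=m(n)$ satisfy $\sqrt n/m\to0$. Then $\mathbb Z_n=\sqrt n(\widehat\rho_{m,n}-\rho)$ converges weakly in $\ell^\infty(\mathcal P)$ to the centered Gaussian process
\[
\mathbb Z(p)=\frac1{D(p)}\int_{[0,p]^2}\mathbb G_C(u,v)\,\rd u\,\rd v,\qquad p\in\mathcal P,
\]
whose covariance is
\[
\Cov\{\mathbb Z(p),\mathbb Z(q)\}=\frac1{D(p)D(q)}\int_{[0,p]^2}\int_{[0,q]^2}\Gamma((u,v),(s,t))\,\rd s\,\rd t\,\rd u\,\rd v.
\]
\end{theorem}

This is \cite[Theorem~2.3]{LOS} with its Assumptions~1 and~2 deleted. The second of these, the bias condition, turns out to be always true.

\begin{corollary}[Integrated bias]\label{cor:bias}
For every copula $C$ and every $m\ge1$,
\[
\sup_{p\in[0,1]}|I_p\{B_m(C)-C\}|\le 6/m.
\]
\end{corollary}

In \cite[Proposition~2.2]{LOS}, this rate is verified when $C$ has a globally Lipschitz gradient. That excludes tail-dependent copulas and Gaussian copulas with nonzero correlation \cite[Section~1]{Seg}. The order $1/m$ is sharp: for $C(u,v)=uv\{1+(1-u)(1-v)\}$, the integrated bias at $p=1$ equals $-(2m-1)/(36m^2)$.

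\section{Inference via the smoothed beta bootstrap}\label{sec:boot}

The smoothed beta bootstrap of Kiriliouk, Segers and Tsukahara \cite{KST} draws, given the data, $n$ independent pairs from the empirical beta copula $C_{n,n}$. Let $\widehat\rho^\#_{m,n}$ be the estimator computed from the ranks of these pairs, and put $\mathbb Z_n^\#=\sqrt n(\widehat\rho^\#_{m,n}-\widehat\rho_{m,n})$. Our bounds do not depend on the copula, so they apply to samples from $C_{n,n}$ as well.

\begin{theorem}[Bootstrap validity]\label{thm:boot}
Let $C$ be any copula, and let $\sqrt n/m\to0$. Then the bounded Lipschitz distance between the conditional law of $\mathbb Z_n^\#$ given the data and the law of $\mathbb Z$, both on $\ell^\infty(\mathcal P)$, tends to zero in probability.
\end{theorem}

This is \cite[Theorem~3.1]{LOS}, again without the two assumptions. The proof there invokes the conditional limit theorem for the bootstrapped copula process \cite[Proposition~3.3]{KST}, which is not needed here.

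\section{Summary and outlook}\label{sec:sum}

The Gaussian limit of the smoothed curve follows from a tangent-line inequality and second-moment computations. Both the limit and its bootstrap approximation hold for every copula when $\sqrt n/m\to0$, and in particular for the degree $m=\lfloor n^{2/3}\rfloor$ used in \cite{LOS}. The argument relies on integrating before linearizing, so it says nothing about uniform weak convergence of the copula process itself. Thresholds that tend to zero with $n$ would call for a version of Proposition~\ref{prop:lin} whose error decreases with $p$.

\appendix
\section{Proof of the main results}\label{app}

Almost surely there are no ties, and $\widehat U_i:=F_n(X_i)=n^{-1}\sum_j\ind\{U_j\le U_i\}$. Define $\widehat V_i$ in the same way. Every estimate written for the first coordinate also holds for the second.

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
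Put $\varepsilon=1/m+1/n$ and $a(x)=(p-x)_+=\int_0^p\ind\{x\le u\}\,\rd u$ for $x\in[0,1]$.

\smallskip\noindent\emph{Step 1: smoothing as a perturbation.}
Let $\xi_1<\cdots<\xi_m$ and $\eta_1<\cdots<\eta_m$ be two ordered uniform samples on $[0,1]$, independent of each other and of the data. Set
\[
U_i'=\xi_{\lceil m\widehat U_i\rceil},\qquad V_i'=\eta_{\lceil m\widehat V_i\rceil},
\]
and let $\EE'$ denote expectation given the data. The count $S=\#\{k:\xi_k\le u\}$ is $\mathrm{Bin}(m,u)$, and $U_i'\le u$ if and only if $\widehat U_i\le S/m$. Hence $C_{m,n}(u,v)=n^{-1}\sum_i\EE'\ind\{U_i'\le u,V_i'\le v\}$. Integrating over $[0,p]^2$,
\begin{equation}\label{eq:rep}
I_p(C_{m,n})=\frac1n\sum_{i=1}^n\EE'\{a(U_i')a(V_i')\},\qquad I_p(C)=\EE\{a(U)a(V)\}.
\end{equation}
Since $\widehat U_i$ is uniform on $\{1/n,\ldots,1\}$ and independent of $S$, we have $\PP(U_i'\le u)\le\EE(S/m)=u$. Integrating over $[0,p]$,
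\begin{equation}\label{eq:order}
\EE\,a(U_i')\le\EE\,a(U_i).
\end{equation}
The beta variable $\xi_k$ has variance at most $1/(4m)$ and mean $k/(m+1)$. For $k=\lceil mx\rceil$, this mean is within $1/(m+1)$ of $x$. Also, $n\widehat U_i-1$ is $\mathrm{Bin}(n-1,U_i)$ given $U_i$. Therefore
\begin{equation}\label{eq:mom}
\begin{aligned}
|\EE'(U_i'-\widehat U_i)|&\le1/m, &\qquad \EE'(U_i'-\widehat U_i)^2&\le1/m,\\
|\EE(\widehat U_i-U_i\mid U_i)|&\le1/n, & \EE(\widehat U_i-U_i)^2&\le1/n.
\end{aligned}
\end{equation}
In particular, $|\EE(U_i'-U_i\mid U_i)|\le\varepsilon$ and $\EE(U_i'-U_i)^2\le2\varepsilon$.

\smallskip\noindent\emph{Step 2: convexity.}
The convex function $a$ lies above its supporting lines, so
\[
r_i:=a(U_i')-a(U_i)+\ind\{U_i\le p\}(U_i'-U_i)\ge0.
\]
By \eqref{eq:order},
\[
\EE|r_i|=\EE r_i\le\EE[\ind\{U_i\le p\}(U_i'-U_i)]\le\varepsilon.
\]
With $\widetilde r_i$ the corresponding remainder in the second coordinate,
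\begin{align*}
a(U_i')a(V_i')={}&a(U_i)a(V_i)-\ind\{U_i\le p\}a(V_i)(U_i'-U_i)-a(U_i)\ind\{V_i\le p\}(V_i'-V_i)\\
&+r_i\,a(V_i)+\widetilde r_i\,a(U_i)+\{a(U_i')-a(U_i)\}\{a(V_i')-a(V_i)\}.
\end{align*}
As $0\le a\le1$ and $a$ is $1$-Lipschitz, the Cauchy--Schwarz inequality bounds the $L^1$ norm of the second line by $4\varepsilon$. Apply $\EE'$, replace $\EE'U_i'$ and $\EE'V_i'$ by $\widehat U_i$ and $\widehat V_i$ at a cost of at most $2/m$, and average over $i$. By \eqref{eq:rep} and \eqref{eq:mom},
\begin{equation}\label{eq:V}
\EE\bigg|I_p(C_{m,n})-\frac1n\sum_i a(U_i)a(V_i)+\frac1{n^2}\sum_{i,j}g_p(W_i,W_j)\bigg|\le\frac6m+\frac4n,
\end{equation}
where
\[
g_p((x,y),(s,t))=\ind\{x\le p\}a(y)(\ind\{s\le x\}-x)+a(x)\ind\{y\le p\}(\ind\{t\le y\}-y).
\]

\smallskip\noindent\emph{Step 3: projection.}
Let $\bar g_p(z)=\EE g_p(W,z)$ and $h(w,z)=g_p(w,z)-\bar g_p(z)$, so that $|h|\le4$. Because $\EE g_p(w,W)=0$ for every $w$, the kernel $h$ has mean zero in each argument when the other is fixed. Thus $\EE\{h(W_i,W_j)h(W_k,W_\ell)\}=0$ whenever some index occurs exactly once in $(i,j,k,\ell)$. At most $3n^2$ quadruples remain, and so
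\begin{equation}\label{eq:proj}
\EE\bigg|\frac1{n^2}\sum_{i,j}g_p(W_i,W_j)-\frac1n\sum_j\bar g_p(W_j)\bigg|\le\frac{(16\cdot3n^2)^{1/2}}{n^2}\le\frac7n.
\end{equation}
For each $v$, the measure $\PP(U\in\rd u,V\le v)$ has the Lipschitz distribution function $C(\cdot,v)$, and hence the density $\dot C_1(\cdot,v)$. For bounded Borel $\varphi$, it follows that
\[
\EE\{\varphi(U)a(V)\}=\int_0^p\int_0^1\varphi(u)\dot C_1(u,v)\,\rd u\,\rd v.
\]
Take $\varphi(u)=\ind\{u\le p\}(\ind\{s\le u\}-u)$, and do the same in the second coordinate. Comparison with \eqref{eq:psi} gives
\begin{equation}\label{eq:id}
\psi_p(s,t)=a(s)a(t)-I_p(C)-\bar g_p(s,t).
\end{equation}
The proposition follows from \eqref{eq:V}, \eqref{eq:proj} and \eqref{eq:id}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Regard $\mathbb T_n(p)=\sqrt n\,I_p(C_{m,n}-C)$ as a random element of the space $\mathcal C[0,1]$ of continuous functions. By Proposition~\ref{prop:lin}, the multivariate central limit theorem and \eqref{eq:cov}, its finite-dimensional distributions converge to those of the continuous centered Gaussian process $p\mapsto I_p(\mathbb G_C)$. The proposition also gives $\sup_p|\EE\mathbb T_n(p)|\to0$.

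For tightness, let $H_n$ be the empirical distribution function of $W_1,\ldots,W_n$. The sets $\{i:\widehat U_i\le u\}$ and $\{i:U_i\le u\}$ are nested, and their sizes are $\lfloor nu\rfloor$ and $nH_n(u,1)$. Hence
\begin{equation}\label{eq:nested}
|C_n(u,v)-C(u,v)|\le|H_n(u,v)-C(u,v)|+|H_n(u,1)-u|+|H_n(1,v)-v|+\frac2n.
\end{equation}
Each of the three binomial deviations has $L^2$ norm at most $1/(2\sqrt n)$, so $\Var\,C_n(u,v)\le16/n$. The same bound holds for $C_{m,n}(u,v)$, which is a convex combination of values of $C_n$ with nonrandom weights. Thus
\[
L_n^2:=n\int_{[0,1]^2}(C_{m,n}-\EE C_{m,n})^2\,\rd u\,\rd v
\]
has mean at most $16$. By the Cauchy--Schwarz inequality, on the event $\{L_n\le A\}$ the centered process $\mathbb T_n-\EE\mathbb T_n$ belongs to
\[
\big\{f\in\mathcal C[0,1]:\ f(0)=0,\ |f(p)-f(q)|\le A\,|p^2-q^2|^{1/2}\text{ for all }p,q\big\}.
\]
This set is compact by the Arzel\`a--Ascoli theorem, and $\PP(L_n>A)\le16/A^2$. Since $\EE\mathbb T_n\to0$ uniformly, $(\mathbb T_n)$ is tight.

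In $\mathcal C[0,1]$, tightness and finite-dimensional convergence imply weak convergence \cite[Theorem~7.1]{Bil}. It remains to apply the continuous map $f\mapsto(f/D)|_{\mathcal P}$ from $\mathcal C[0,1]$ to $\ell^\infty(\mathcal P)$. The covariance formula is \eqref{eq:cov} divided by $D(p)D(q)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
Proposition~\ref{prop:lin} gives $|I_p\{B_m(\EE C_n)-C\}|\le6/m+11/n$. By \eqref{eq:nested}, $\EE C_n\to C$ uniformly. Let $n\to\infty$ with $m$ fixed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Suppose first that the $n$th sample is drawn from a nonrandom copula $C^{(n)}$, where $C^{(n)}\to C$ uniformly, and that the estimator is centered at the curve of $C^{(n)}$. We claim that the limit is still $\mathbb Z$. The bounds in the preceding proofs hold for all copulas, and the summands $\psi_p(W_i)$ are centered and bounded by $3$. Lindeberg's theorem therefore replaces the central limit theorem, provided the covariances \eqref{eq:cov} for $C^{(n)}$ converge to those for $C$. By \eqref{eq:rep} and \eqref{eq:id},
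\[
\EE\{\psi_p(W)\psi_q(W)\}=\iiint\kappa_p(w_1,w_3)\,\kappa_q(w_2,w_3)\,\rd C(w_1)\,\rd C(w_2)\,\rd C(w_3),
\]
where
\[
\kappa_p((x,y),(s,t))=(p-s)_+(p-t)_+-(p-x)_+(p-y)_+-g_p((x,y),(s,t)).
\]
The integrand is bounded and does not involve $C$. It is continuous unless a coordinate of $w_1$ or $w_2$ equals $p$, $q$ or the matching coordinate of $w_3$. This exceptional set is null for $C^{\otimes3}$, because the margins are uniform. As $(C^{(n)})^{\otimes3}\to C^{\otimes3}$ weakly, the covariances converge and the claim follows.

When the degree is $n$, the variables $U_1',\ldots,U_n'$ of Step~1 are a permutation of $\xi_1,\ldots,\xi_n$. Thus $C_{n,n}$ is a distribution function with uniform margins, that is, a copula. Moreover,
\[
\|C_{n,n}-C\|_\infty\le\|C_n-C\|_\infty+\|B_n(C)-C\|_\infty\to0\qquad\text{a.s.},
\]
by \eqref{eq:nested}, the Glivenko--Cantelli theorem and Bernstein's approximation theorem. For almost every data sequence, the claim therefore applies with $C^{(n)}=C_{n,n}$. It shows that the conditional law of $\sqrt n(\widehat\rho^\#_{m,n}-\widehat\rho_{n,n})$ converges weakly to the law of $\mathbb Z$.

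This process differs from $\mathbb Z_n^\#$ by $\Delta_n=\sqrt n(\widehat\rho_{n,n}-\widehat\rho_{m,n})$, which depends only on the data. The proof of Theorem~\ref{thm:main}, applied with degrees $n$ and $m$, shows that $(\Delta_n)$ is tight in $\mathcal C(\mathcal P)$. The linear term in Proposition~\ref{prop:lin} does not depend on the degree, so $\Delta_n(p)\to0$ in probability for each $p$. Hence $\|\Delta_n\|_\infty\to0$ in probability. Translation by $\Delta_n$ moves the conditional law by at most $\|\Delta_n\|_\infty$ in the bounded Lipschitz distance, which proves the theorem.
\end{proof}

\end{document}
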